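# Polynomial Settling Time, from a Random Start, of the Sigmoidal Network for Pisarenko's Harmonic Retrieval Method

Claude

*Autonomous unpublished manuscript*

*Abstract*—Mathew and Reddy designed a feedback network of sigmoidal neurons whose energy is minimized by the minimum eigenvectors of a covariance matrix $R$. The energy has no false minima, but it has saddle points, and a chain of saddles can delay a noiseless descent method exponentially. We prove that this does not happen in their continuous-time network. Let $R$ be any $N\times N$ positive semidefinite matrix, let the penalty weight satisfy $\mu>\lambda_{\min}/2$, and draw the initial output uniformly from the hypercube. With probability $1-p$, the energy comes within $\mu\varepsilon$ of its minimum after a time, in units of $1/\mu$, that is polynomial in $N$, $\|R\|/\mu$, $1/\varepsilon$ and $\log(1/p)$. No eigenvalue gap is assumed, no noise is injected, and the neurons may saturate. The proof shows that slow trajectories are exponentially sensitive to their initial states. A second theorem, valid for a general class of gradient-like maps, shows that such sensitivity is exponentially improbable.

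## I. INTRODUCTION

Consider $P$ real sinusoids, with amplitudes $a_i$, frequencies $\omega_i$ and independent uniform phases, in white noise of variance $\sigma^2$. Their covariance matrix of order $N\ge 2P+1$ has entries

$$R_{kl}=\sigma^2\delta_{kl}+\sum_{i=1}^P\frac{a_i^2}{2}\cos\omega_i(k-l).\tag{1.1}$$

Pisarenko's harmonic retrieval (PHR) method [2] reads the frequencies from the roots of a polynomial whose coefficients form a minimum eigenvector of $R$. Mathew and Reddy [1] proposed to compute this vector with a Hopfield network [3] having the energy

$$J(w)=w^TRw+\mu(w^Tw-1)^2.\tag{1.2}$$

They showed that, for $\mu>\lambda_{\min}/2$, every local minimizer is global and is a minimum eigenvector. Their convergence analysis assumes that the state is already near a minimizer. It leaves open how long the network takes to get there, which is the first question about an analog solver.

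The absence of false minima does not answer this question. Continuous-time Hopfield networks can have exponentially long transients [4]. First-order methods avoid strict saddles from almost every start [5], but that statement carries no rate. Du *et al.* [6] constructed functions without false minima on which randomly initialized gradient descent needs exponential time. Lingering at one saddle compresses the direction needed to leave the next. They asked for classes of problems that are free of this effect.

General polynomial bounds use injected noise [7], as does the global analysis for generalized eigenvectors in [8]. The noise-free analysis of phase retrieval in [9] relies on random data. If the neurons of [1] were linear and identical, the direction of $w$ would follow the power method, whose behavior from a random start is classical [10]. The sigmoid destroys this reduction, because it multiplies the gradient by a state-dependent gain matrix that need not commute with $R$. The closest quantitative work, by Alimisis *et al.* [11], treats a constant gain matrix and requires a start within a specified angle of the answer.

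In this paper, we prove a polynomial bound for the unmodified continuous-time network, for every positive semidefinite $R$ and every $\mu>\lambda_{\min}/2$. The proof adapts several known ideas:

- quadratic forms that are monotone along a linearized flow [12], and the Riccati comparison used in Kalman filtering;
- logarithmic convexity [13];
- the relation between expansion and volume [14], and the use of polynomial degree to control folding [15];
- the refinement of approximate orbits by linearization [16].

Section II states the main theorem, and Section III proves it. Section IV gives its consequences for the PHR problem, and Section V concludes the paper.

## II. THE NETWORK AND THE MAIN RESULT

The network of [1] is

$$\frac{du}{dt}=-\nabla J(w),\qquad w_k=\tanh(u_k/2),\quad k=1,\dots,N.\tag{2.1}$$

From now on, time is measured in units of $1/(2\mu)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants.

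*Theorem 1:* Let $R$ be symmetric and positive semidefinite, and let $\mu>\lambda_{\min}/2$, $0<\varepsilon\le1$ and $U\ge1$. Put

$$K=2NU(1+\|R\|/\mu)/\varepsilon .$$

There is an absolute constant $C$ such that, for every $T\ge K^C$, the set of initial states $u(0)\in[-U,U]^N$ for which

$$J(w(T))>J_{\min}+\mu\varepsilon\tag{2.2}$$

has Lebesgue measure at most $\exp(-T/K^C)$.

We call a trajectory satisfying (2.2) *slow*. The notation $A\lesssim B$ means $A\le K^CB$.

Put $z=u/2$ and $S=I-R/(2\mu)$. The largest eigenvalue of $S$ is $\beta^2=1-\lambda_{\min}/(2\mu)\in(0,1]$. Define

$$g=(|w|^2I-S)w,\qquad M=\frac{\partial g}{\partial w}=|w|^2I-S+2ww^T,$$

$$D=\operatorname{diag}(d_k),\quad d_k=1-w_k^2,\qquad E=1-J/\mu=2w^TSw-|w|^4 .$$

With $|x|_D^2=x^TDx$, the dynamics become

$$\dot z=-g,\qquad \dot w=-Dg,\qquad \dot g=-MDg,\qquad \dot E=4|g|_D^2.\tag{2.3}$$

The maximum of $E$ is $\beta^4$. A slow trajectory therefore has $E<\beta^4-\varepsilon$ throughout $[0,T]$. Where $E>0$, we write $b=\sqrt E$. Finally, $\Lambda=3N+\|S\|$ bounds $\|M\|$.

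## III. ANALYSIS OF THE NETWORK

The analysis has two parts. Subsections A–C show that a slow trajectory is sensitive to its initial state. Subsection D bounds the volume of sensitive initial states, and Subsection E combines the two results.

### A. Regions Entered by a Trajectory

Let $\Psi=\sum_k\log\cosh z_k=-\frac12\log\det D\ge0$. Then

$$\dot\Psi=-w\cdot g=-\tfrac12(|w|^4-E),\qquad 1-\det D\le|w|^2\le2\Psi.\tag{3.1}$$

*Lemma 1:* Suppose $E\le1-\varepsilon$ on $[0,T]$. The following hold within this interval.

1. For $t\ge4\Psi(0)/\varepsilon$, we have $\det D\ge\varepsilon/4$.
2. If $E(t')>0$, then for $t\ge t'+648\Psi(t')/\varepsilon^2$,
$$E>0\quad\text{and}\quad\det D\ge\tfrac89(1-b).\tag{3.2}$$
3. If $0<b_0\le1/4$ and $E\le b_0^2$ on $[0,t']$, then $|w|^2\le4b_0$ for $\Psi(0)/b_0^2\le t\le t'$.

*Proof:* Use, respectively, the nonincreasing thresholds $\varphi=\varepsilon/4$, $\varphi=\frac89(1-b)$ and $\varphi=1-2b_0$. Whenever $\det D<\varphi$, (3.1) gives

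$$-\dot\Psi\ge\tfrac12\big((1-\varphi)^2-E\big).$$

The right side is at least $\varepsilon/4$, $(1-b)^2/162\ge\varepsilon^2/648$ and $b_0^2$ in the three cases. Since $\Psi\ge0$, the determinant reaches its threshold within the stated time. It cannot fall below it again, because it increases whenever it is below. In the third case, we conclude with $|w|^2\le-\log(1-2b_0)\le4b_0$. ∎

### B. A Monotone Quadratic Form

In the region (3.2), a neuron can be nearly saturated only if all the others have small outputs. This gives the following inequality, whose constant must be less than 2 for our argument to work.

*Lemma 2:* Assume (3.2), and let $\eta\ne0$. In the inner product $x^TD^{-1}x'$, let $w_\perp$ and $y_\perp$ be the components of $w$ and $D\eta$ orthogonal to $\eta$. The area $\mathcal A$ of the parallelogram they span, measured in this inner product, satisfies

$$\mathcal A\le1.9\,|w|\,|\eta|.$$

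*Proof:* Put $\tilde w=D^{-1/2}w$ and $\eta^\pm=D^{\pm1/2}\eta$. Then

$$\mathcal A=|\tilde w\wedge\eta^+\wedge\eta^-|/|\eta^-|.$$

For $0<d\le d_k\le1$, monotonicity in $d_k$ gives

$$\big|\sqrt{d_k}-\sqrt{d/d_k}\,\big|\le1-\sqrt d.\tag{3.3}$$

Let $d_1$ be the smallest gain. First suppose $d_1\ge1/8$. Replace $\eta^+$ by $\eta^+-\sqrt{d_1}\,\eta^-$ in the wedge product. By (3.3),

$$\mathcal A\le(d_1^{-1/2}-1)|w||\eta|\le(\sqrt8-1)|w||\eta|,$$

which suffices.

Now suppose $d_1<1/8$, and put $s=\sum_{k>1}w_k^2$, so that $|w|^2-1=s-d_1$. Since $S\preceq I$, we have $E\le1-(|w|^2-1)^2$. Hence

$$(s-d_1)^2\le1-b^2\le2(1-b)\le\tfrac94\det D\le\tfrac94d_1e^{-s}.$$

Thus $s\le d_1+1.5\sqrt{d_1}\,e^{-s/2}$. This gives $s\le1.86\sqrt{d_1}$. It also gives $s<0.55$, since otherwise the right side would be below $0.53$.

Split $\tilde w$ into its first coordinate and the remainder. In the wedge product with the first part, the first coordinates of $\eta^\pm$ drop out, so (3.3) applies with $d=1-s$. The remainder has norm at most $\sqrt{s/(1-s)}$, and $|\eta^+|\le|\eta|$. Therefore

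$$\frac{\mathcal A}{|\eta|}\le|w_1|\frac{1-\sqrt{1-s}}{\sqrt{d_1}}+\frac{\sqrt s}{\sqrt{1-s}}
\le|w|\left[\Big(\frac{1.86}{1.67}\Big)^2+\frac1{0.45}\right]^{1/2}<1.9|w|.$$

Here we used $1-\sqrt{1-s}\le s/1.67$, the identity $w_1^2+s=|w|^2$, and the Cauchy–Schwarz inequality. ∎

The linearized equation is $\dot\xi=-MD\xi$, and its adjoint is $\dot\eta=DM\eta$. Where $E>0$, define

$$Q=bI-S+2ww^T=M-cI,\qquad c=|w|^2-b,\qquad m=\tfrac12(|w|^2+b).$$

Direct calculation gives

$$g\cdot w=cm,\qquad Qw=g+2mw,\qquad m\ge|w|\sqrt b,\qquad |c|\le|g|/\sqrt b.\tag{3.4}$$

*Lemma 3:* At a state satisfying (3.2) and $\det D\ge\varepsilon/4$, there is a number $\alpha$, with $|\alpha|\le\alpha_0:=3|g|/\sqrt{b\varepsilon}$, that has the following property. For every adjoint solution with $\eta\perp g$, the quantity $q=\eta^TQ\eta$ satisfies

$$\dot q+2\alpha q\ge\frac{\varepsilon}{40}|Q\eta|^2.\tag{3.5}$$

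*Proof:* Put $Z=Q\eta$. From $\dot b=2|g|_D^2/b$, $\dot w=-Dg$ and $M\eta=Z+c\eta$, we obtain

$$\tfrac12\dot q=|Z|_D^2+\frac{|g|_D^2|\eta|^2}{b}+c\,Z\cdot D\eta-2(\eta\cdot w)(g\cdot D\eta).$$

By (3.4) and $\eta\perp g$, the last two terms equal

$$\frac1m\big[(g\cdot w)(Z\cdot D\eta)-(Z\cdot w)(g\cdot D\eta)\big].\tag{3.6}$$

Write $w=w_\perp+k_1\eta$ and $D\eta=y_\perp+k_2\eta$, as in Lemma 2. Since $(\varepsilon/4)I\preceq D\preceq I$, we have $|k_1|\le2|w|/(\sqrt\varepsilon|\eta|)$ and $|k_2|\le1$. The bracket in (3.6) equals

$$\big[(g\cdot w_\perp)(Z\cdot y_\perp)-(Z\cdot w_\perp)(g\cdot y_\perp)\big]+q\,(k_2\,g\cdot w-k_1\,g\cdot D\eta).$$

The first part is a determinant of absolute value at most $|g|_D|Z|_D\mathcal A$. So (3.6) is at most

$$1.9\,|Z|_D\frac{|g|_D|\eta|}{\sqrt b}+\alpha_0|q|$$

in absolute value. It follows that

$$\tfrac12\dot q+\alpha_0|q|\ge\tfrac1{20}|Z|_D^2\ge\tfrac{\varepsilon}{80}|Z|^2.$$

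Yuan's lemma [17] states that if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. Apply it on $g^\perp$ to the forms $\frac12\dot q-\frac\varepsilon{80}|Z|^2\pm\alpha_0q$. This gives (3.5). ∎

### C. Slow Trajectories Are Sensitive

Let $X(t)=\partial z(t)/\partial z(0)$. Choose a sampling interval $h\le1/(4\Lambda)$ such that $n=T/h$ is an integer, and put

$$G=\sum_{i=0}^nX(ih)^TX(ih),\qquad \Gamma=\tfrac12\log\det G.$$

Since $G\succeq I$ and $\|MD\|\le\Lambda$, we have $\Gamma\ge0$ and, for $s,t\in[0,T]$,

$$X(t)^TX(t)\preceq2G,\qquad\int_0^TX^TX\,dt\preceq G,\qquad\|X(t)X(s)^{-1}\|\le2e^{\Gamma+\Lambda s}.\tag{3.7}$$

*Theorem 2:* Let $T\ge1$. A nonconstant slow trajectory with $\det D\ge\varepsilon/4$ on $[0,T]$ satisfies $T\lesssim1+\Gamma$.

*Proof:* We have $\Psi\lesssim1$ throughout. By (2.3), $g$ never vanishes, and

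$$\int_0^T|g|^2\,dt\lesssim1,\qquad\int_0^T|g|\,dt\lesssim\sqrt T.\tag{3.8}$$

If $\beta^4\le\varepsilon/2$, then $E<-\varepsilon/2$, and (3.1) gives $T\lesssim1$. We may therefore assume $\beta^2\ge\varepsilon/2$.

*Step 1: Leaving the origin.* Put $\delta=\varepsilon/(32N)$ and $b_0=\delta/(4\Lambda)$. Let $t_1=\Psi(0)/b_0^2$. Let $t_2$ be the first time at which $E\ge b_0^2$, or $T$ if there is none.

Suppose $t_2>t_1$. On $[t_1,t_2]$, Lemma 1 gives $\|MD+S\|\le\Lambda|w|^2\le\delta$. Choose $\theta\in[\varepsilon/8,\varepsilon/4]$ at distance at least $\delta$ from the spectrum of $S$, and put $\Sigma=\operatorname{sign}(S-\theta I)$. Every solution of the linearized equation satisfies

$$\Big(\frac d{dt}-2\theta\Big)\xi^T\Sigma\xi=2\xi^T\Sigma(S-\theta I)\xi-2\xi^T\Sigma(MD+S)\xi\ge0.$$

Take $\xi(t_1)$ to be a unit eigenvector of $S$ with eigenvalue $\beta^2>\theta$. Then $|\xi(t_2)|\ge e^{\theta(t_2-t_1)}$. By (3.7), $t_2\lesssim1+\Gamma$. This bound also holds when $t_2\le t_1$.

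Put $t_3=t_2+648\Psi(t_2)/\varepsilon^2$, so that

$$t_3\lesssim1+\Gamma.\tag{3.9}$$

If $t_3\ge T$, we are done. Otherwise (3.2) and $b\ge b_0$ hold on $[t_3,T]$. The remaining steps take place on this interval.

*Step 2: The direction of motion.* Put

$$H=D^{1/2}MD^{1/2},\quad y=D^{1/2}g,\quad\hat y=y/|y|,\quad\rho=\hat y^TH\hat y.$$

Then $\dot y=(-H+\operatorname{diag}(w_kg_k))y$ and $\|\dot H\|\lesssim|g|$. Hence

$$\Big|\frac d{dt}\log|y|+\rho\Big|\le|g|,\qquad\big|\dot\rho+2|H\hat y-\rho\hat y|^2\big|\lesssim|g|.\tag{3.10}$$

Since $|\rho|\le\Lambda$, the second estimate gives

$$\int|H\hat y-\rho\hat y|^2\,dt\lesssim\sqrt T.\tag{3.11}$$

Let $\nu=\varepsilon^2/32$, and let $A$ be the total time for which $\rho\ge-\nu$. The first estimate in (3.10) gives

$$\log\frac{|y(T)|}{|y(t_3)|}\ge\nu(T-t_3-A)-\Lambda A-\int|g|\,dt.$$

Since $g$ solves the linearized equation, (3.7) bounds the left side by $\Gamma+\Lambda t_3+\log(4/\sqrt\varepsilon)$. Therefore

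$$T\lesssim A+\Gamma+\sqrt T.\tag{3.12}$$

*Step 3: A negative direction across the motion.* Call a time *good* if

$$\rho\ge-\nu,\qquad|g|\le\delta_1,\qquad|H\hat y-\rho\hat y|\le\delta_1,$$

where $\delta_1=K^{-C}$ with $C$ large. Let $A'$ be the total good time. By (3.8) and (3.11), $A-A'\lesssim\sqrt T$. We claim that at each good time there is a unit vector $v$ with

$$v\perp g,\qquad v^TQv\le-\nu.\tag{3.13}$$

Slowness gives $b\le\beta^2-\varepsilon/2$. By (3.4), $|c|\le\nu/2$ and $|w|^2-\beta^2\le-\varepsilon/3$. Let $v_1$ be a unit eigenvector of $S$ with eigenvalue $\beta^2$. From $v_1\cdot g=(|w|^2-\beta^2)v_1\cdot w$, we get $|v_1\cdot w|\le3\delta_1/\varepsilon$. Thus

$$v_1^TMv_1=|w|^2-\beta^2+2(v_1\cdot w)^2\le-\varepsilon/4.$$

Since $D\succeq(\varepsilon/4)I$, the matrix $H$ has a unit eigenvector $e$ with eigenvalue at most $-2\nu$. Taking the inner product of $e$ with $H\hat y-\rho\hat y$ gives $|e\cdot\hat y|\le\delta_1/\nu$. So $e'=e-(e\cdot\hat y)\hat y$ satisfies $e'^THe'\le-3\nu/2$.

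The vector $D^{1/2}e'$ is orthogonal to $g$ and has norm at most one. Its normalization satisfies (3.13), because $Q=M-cI$.

*Step 4: Accumulating the expansion.* Set $v=0$ at times that are not good, and take $\alpha$ from Lemma 3. The conditions on $v$ and $\alpha$ are semialgebraic in $w$, so both can be chosen measurably. By (3.8), $\int|\alpha|\,dt\lesssim\sqrt T$. Define

$$Y(t)=\exp\Big(-\int_{t_3}^t\alpha\Big)X(t)X(t_3)^{-1},\qquad f=Y^Tv,\qquad V(t)=I+\int_{t_3}^tff^T.$$

The matrix $Y^T$ maps $g(t)^\perp$ onto the fixed hyperplane $\mathcal H=g(t_3)^\perp$. In particular, $f\in\mathcal H$.

Let $B(t)$ be the compression of $Y^{-1}QY^{-T}$ to $\mathcal H$. For fixed $\zeta\in\mathcal H$, the vector $Y^{-T}\zeta$ is $\exp(\int\alpha)$ times an adjoint solution orthogonal to $g$. Lemma 3 gives

$$\zeta^T\dot B\zeta\ge\frac\varepsilon{40}|QY^{-T}\zeta|^2\ge\frac\varepsilon{40}(v^TQY^{-T}\zeta)^2=\frac\varepsilon{40}(f^TB\zeta)^2.$$

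Put $a=\varepsilon/(40\Lambda)$, and let $\Xi=V^{-1}+aB$ on $\mathcal H$. Since $\|Q\|\le\Lambda$, we have $\Xi(t_3)\succeq0$. Also,

$$\dot\Xi\succeq-V^{-1}ff^TV^{-1}+a^2Bff^TB=-\Pi\,\Xi-\Xi\,\Pi^T,\qquad\Pi=(\tfrac12\Xi-aB)ff^T.$$

Let $O$ solve $\dot O=O\Pi$ with $O(t_3)=I$. Then $O\Xi O^T$ is nondecreasing, so $\Xi\succeq0$ throughout. Consequently,

$$\frac d{dt}\log\det V=f^TV^{-1}f\ge-a\,f^TBf=-a\,v^TQv.$$

By (3.13), $\log\det V(T)\ge a\nu A'$.

On the other hand, (3.7) gives

$$X(t_3)^TV(T)X(t_3)\preceq3\exp\Big(2\int|\alpha|\Big)G,$$

and $|\det X(t_3)|\ge e^{-N\Lambda t_3}$. With (3.9), this yields $A'\lesssim\Gamma+\sqrt T$. Now (3.12) gives $T\lesssim\Gamma+\sqrt T$, and hence $T\lesssim1+\Gamma$. ∎

### D. Sensitive Trajectories Are Rare

Expansion alone does not make a set small, since a map can fold its image back onto itself. We now show that a gradient-like map folds only subexponentially. This subsection is independent of the network.

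Call a matrix *$L$-symmetric* if it is similar to a real symmetric matrix through a matrix of condition number at most $L$.

*Theorem 3:* Let $L\ge\max(N,2)$. Let $\mathcal K\subset\mathbb R^N$ be a coordinate cube of side at most $L$, and let $\mathcal K'$ be the concentric cube with side larger by 2. Suppose that a $C^2$ map $\Phi:\mathcal K'\to\mathbb R^N$ satisfies the following conditions.

- (H1) $\|\Phi'\|\le L$ and $\|\Phi''\|\le L$ on $\mathcal K'$.
- (H2) For each $\kappa\ge1$, a polynomial map of degree at most $L\kappa$ approximates $\Phi$, with its first two derivatives, to within $e^{-\kappa}$ on $\mathcal K'$.
- (H3) For each $x\in\mathcal K$, the matrix $\Phi'(x)$ is within $L|\Phi(x)-x|$ of an $L$-symmetric matrix.

For $n\ge1$, write $x_i=\Phi^i(x)$ and $X_i=(\Phi^i)'(x)$. The set of $x$ for which $x_0,\dots,x_n\in\mathcal K$ and

$$\sum_{i<n}|x_{i+1}-x_i|^2\le L,\qquad\det\sum_{i=0}^nX_i^TX_i\ge e^{2\Gamma}\tag{3.14}$$

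has measure at most $\exp\big(CL^3n^{3/4}\log^2(Ln)-\Gamma\big)$.

The main tool is that a long, nearly stationary piece of an orbit can be computed to exponential accuracy by a rational map of low degree. By the degree of a rational map, we mean a bound on the degrees of its numerators and their common denominator. Such bounds multiply under composition.

For a sequence $y=(y_0,\dots,y_\tau)$, put

$$[y]=\Big(\tau\sum_{i<\tau}|y_{i+1}-y_i|^2\Big)^{1/2}\ge\max_i|y_i-y_0|.$$

*Lemma 4:* Let $\Phi$ be a polynomial map of degree at most $d$, where $d\ge1$. Let $L,\kappa\ge1$, let $\tau$ be a positive integer, and put $\delta=1/(72L^3\tau)$ and $j=\lceil\log_2(2\tau\kappa)\rceil$. There is a rational map $\Theta$, without real poles and of degree at most $d(3dN\tau)^j$, such that

$$|\Theta(x)-\Phi^\tau(x)|\le e^{-\kappa}$$

for every $x$ with the following two properties.

1. The orbit $y^*=(x,\dots,\Phi^\tau(x))$ has $[y^*]\le\delta$.
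2. On the ball of radius $2\delta$ about $x$, we have $\|\Phi'\|,\|\Phi''\|\le L$ and $\|\Phi'-A\|\le1/(2L\tau)$ for some $L$-symmetric $A$.

*Proof:* We first record a weighted estimate. If $e_0=0$ and $e_{i+1}=Ae_i+f_i$, then for every $\lambda\ge1$,

$$\max_i\lambda^{\tau-i}|e_i|\le L\Big(|e_\tau|+\sum_{i<\tau}\lambda^{\tau-i}|f_i|\Big).\tag{3.15}$$

To see this, pass to coordinates in which $A$ is symmetric. Solve forward from $e_0$ on the eigenspaces with eigenvalues of modulus at most $\lambda$, and backward from $e_\tau$ on the others. All the weighted propagators have norm at most one.

If $A$ is replaced at each step by a matrix within $1/(2L\tau)$ of it, the additional terms can be absorbed on the left. Then (3.15) holds with $2L$ in place of $L$.

We now construct successive approximations $\bar y$, with $\bar y_0=x$, that satisfy

$$[\bar y]\le2\delta,\qquad|\bar y_i-y_i^*|\le12L\delta\,\lambda^{-(\tau-i)}.\tag{3.16}$$

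The constant sequence does so with $\lambda=2^{1/\tau}$. Given $\bar y$, define the linearized residuals

$$r_i(y)=y_{i+1}-\Phi(\bar y_i)-\Phi'(\bar y_i)(y_i-\bar y_i).$$

Let $\hat y$ minimize, subject to $y_0=x$,

$$[y]^2+\tau\sum_{i<\tau}\lambda^{4(\tau-i)}|r_i(y)|^2.\tag{3.17}$$

By Taylor's formula and (3.16),

$$\lambda^{2(\tau-i)}|r_i(y^*)|\le72L^3\delta^2=\delta/\tau.$$

The minimum of (3.17) is therefore at most $2\delta^2$. So $[\hat y]\le2\delta$ and $\sum_i\lambda^{2(\tau-i)}|r_i(\hat y)|\le2\delta$.

Apply the perturbed form of (3.15) to $e=\hat y-y^*$, with $\lambda^2$ in place of $\lambda$. Here $|e_\tau|\le3\delta$ and $f_i=r_i(\hat y)-r_i(y^*)$. We find that $\hat y$ satisfies (3.16) with $\lambda^2$ in place of $\lambda$.

After $j$ rounds, $\lambda\ge e^\kappa$. Then $\Theta(x)=\Phi(\hat y_{\tau-1})$ has error at most $12L^2\delta e^{-\kappa}\le e^{-\kappa}$.

The construction does not use $A$. Each round solves $N\tau$ linear equations whose coefficients are polynomials of degree at most $2d$ in $(x,\bar y)$. Their matrix is positive definite for all real inputs, because of the term $[y]^2$. By Cramer's rule, the map $(x,\bar y)\mapsto(x,\hat y)$ has no real poles and has degree at most $3dN\tau$. ∎

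*Proof of Theorem 3:* We sort the points into classes and bound the measure of each class.

*Observations.* By the Cauchy–Binet formula, each point in question admits a map $F:\mathbb R^N\to\mathbb R^N$, whose components are coordinates of its iterates, such that

$$|\det F'(x)|\ge\Delta:=e^\Gamma\big(N(n+1)\big)^{-N/2}.$$

There are at most $(N(n+1))^N$ choices of $F$. If $\Delta<1$, the theorem follows from the volume of $\mathcal K$. Assume $\Delta\ge1$.

*Blocks.* Put $\delta_\tau=1/(576L^3\tau)$, which is the constant of Lemma 4 with $2L$ in place of $L$. For a block of $\tau$ consecutive steps, let $v$ be the sum of their squared lengths. Call the block *quiet* if $\tau v\le\delta_\tau^2/4$. Equivalently, $\tau^3v\le(1152L^3)^{-2}$. Sub-blocks of quiet blocks are quiet.

Repeatedly remove the shortest initial block that is not quiet. Each removed block consists of a quiet block, possibly empty, and one further step. By Hölder's inequality and (3.14),

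$$\sum\tau^{3/4}v^{1/4}\le n^{3/4}L^{1/4}.$$

So at most $CL^{7/4}n^{3/4}$ blocks are removed. Cut also at the times observed by $F$. The orbit is now divided into at most $\ell=CL^2n^{3/4}$ blocks, each of which is quiet or a single step.

There are at most $(n+1)^\ell$ such divisions. Fix one division and one $F$, and consider the corresponding class of points.

*Approximation.* Put

$$\Omega=(2L)^{Cn},\qquad r=\Omega^{-N-2},\qquad\kappa=(2N+4)\log\Omega,$$

with $C$ large. Let $\tilde\Phi$ be the polynomial map from (H2). Use $\tilde\Phi$ on single steps. On longer blocks, use the map of Lemma 4 for $\tilde\Phi$, with constant $2L$. Composing these maps and reading the observed coordinates gives one rational map $\tilde F$ for the whole class. Its components have degree at most $d_*$, where

$$\log d_*\le C\ell\log^2(Ln).$$

Let $x$ belong to the class, and let $|x'-x|\le r$. We verify by induction over the blocks that the computation from $x'$ follows the $\Phi$-orbit of $x'$ to within $\Omega e^{-\kappa}$.

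Errors grow by a factor of at most $2L$ per step, and each step or block adds an error of at most $e^{-\kappa}$. So, during the next block, the $\tilde\Phi$-orbit of the computed point stays within $\Omega^{-1}$ of the $\Phi$-orbit of $x$. On a quiet block, it therefore satisfies

$$[y^*]\le\delta_\tau/2+2\tau/\Omega\le\delta_\tau.$$

Let $A$ be the matrix from (H3) at the point where the orbit of $x$ begins this block. On the ball required in Lemma 4, (H1)–(H3) give

$$\|\tilde\Phi'-A\|\le4L\delta_\tau\le1/(4L\tau).$$

Thus Lemma 4 applies, and the induction continues.

*Counting preimages.* On the ball of radius $r$ about $x$, we have $\|F'\|,\|F''\|\le\Omega$. Since $|\det F'(x)|\ge1$, it follows that $\|F'(x)^{-1}\|\le\Omega^N$. For $|y|\le r$,

$$|\tilde F(x+y)-F(x)-F'(x)y|\le\Omega r^2+\sqrt N\,\Omega e^{-\kappa}\le\tfrac12r\,\Omega^{-N}.$$

By Brouwer's fixed point theorem, the image of this ball under $\tilde F$ contains $F(x)+F'(x)y'$ for every $|y'|\le r/2$. The image therefore has volume at least $2^{-N}\Delta$ times that of the ball.

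By Sard's theorem, almost every value of $\tilde F$ is regular. By Bézout's bound on nondegenerate solutions, a regular value has at most $d_*^N$ preimages. All the images just considered lie in one cube of side $2L$. Hence any disjoint family of these balls has total volume at most $(4Ld_*)^N/\Delta$.

Doubling the radii of a maximal disjoint family covers the class. Its measure is thus at most $(8Ld_*)^N/\Delta$. Summing over the classes and using $N\ell\le CL^3n^{3/4}$ proves the theorem. ∎

### E. Proof of Theorem 1

We first verify the hypotheses of Theorem 3 for the exact time-$h$ map $\Phi$ of $\dot z=-g$. Let $\mathcal K$ be the cube on which every $d_k\ge\varepsilon/4$.

On the tube $|\operatorname{Im}z_k|\le\pi/4$, we have $|\tanh z_k|\le1$. The vector field is therefore holomorphic there and has norm $\lesssim1$. Choose $h\le1/(4\Lambda)$, with $1/h\lesssim1$, so that $h$ times this bound is at most $1/4$. Then $\Phi$ is holomorphic on the tube $|\operatorname{Im}z_k|<1/2$, with $|\Phi(z)-z|\le1/4$.

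Cauchy's estimates give (H1). For (H2), expand $\Phi$ in a product Chebyshev series on $\mathcal K'$, whose side we denote by $s$. Truncation at degree $k$ in each variable has error at most $(Cs)^{CN}e^{-k/(Cs)}$ on a complex neighborhood of $\mathcal K'$ of width $1/(Cs)$. Cauchy's estimates then control the derivatives.

For (H3), use

$$e^{-hMD}=D^{-1/2}\exp(-hD^{1/2}MD^{1/2})D^{1/2},$$

evaluated at $x$. By (2.3), $|g(t)-g(0)|\le|g(0)|/2$ for $t\le h$. Hence $|z(t)-x|\le3|\Phi(x)-x|$ on this interval. The linearized equation then gives

$$\|\Phi'(x)-e^{-hMD}\|\lesssim|\Phi(x)-x|.$$

Thus (H1)–(H3) hold with some $L\lesssim1$.

Now take a slow trajectory with $u(0)\in[-U,U]^N$, so that $\Psi(0)\le NU/2$. Equilibria have measure zero and may be discarded. By Lemma 1, $\det D\ge\varepsilon/4$ from time $t_0=2NU/\varepsilon$ until time $T$. Restart the clock at $t_0$. We may assume $T\ge2t_0$, and we reduce $h$ by a factor of at most two so that it divides $T-t_0$.

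Theorem 2 gives $\Gamma\ge T/K^C-1$. The sampled orbit lies in $\mathcal K$, and (3.8) gives the first condition in (3.14) after enlarging $L$. By Theorem 3, the possible states $z(t_0)$ have measure at most

$$\exp\big(K^CT^{3/4}\log^2T-T/K^C\big).$$

The flow up to time $t_0$ is a diffeomorphism with Jacobian determinant at least $e^{-N\Lambda t_0}$. Returning to $u(0)=2z(0)$ therefore multiplies the measure by at most $2^Ne^{N\Lambda t_0}$. Once $T$ exceeds a sufficiently large fixed power of $K$, the negative term dominates. ∎

## IV. CONSEQUENCES FOR THE PHR PROBLEM

In the following corollaries, $R\succeq0$, $\mu>\lambda_{\min}/2$, $0<p<1$ and $0<\varepsilon\le1$. The initial output $w(0)$ is uniform on $(-1,1)^N$.

*Corollary 1:* With probability at least $1-p$, we have $J(w(t))\le J_{\min}+\mu\varepsilon$ for all

$$t\ge T_\varepsilon:=\left[\frac{2N(1+\|R\|/\mu)\log(4N/p)}{\varepsilon}\right]^C.$$

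*Proof:* Take $U=\log(4N/p)$. Then $u(0)$ lies outside $[-U,U]^N$ with probability at most $2Ne^{-U}=p/2$. Its density is at most one, so Theorem 1 bounds the remaining failure probability by $p/2$. The energy does not increase afterwards. ∎

The meaning of this accuracy is shown by the identity

$$J(w)-J_{\min}=w^T(R-\lambda_{\min}I)w+\mu(|w|^2-\beta^2)^2.\tag{4.1}$$

*Corollary 2:* Let $R$ be given by (1.1), with $N\ge2P+1$, and put $W(\zeta)=\sum_kw_k\zeta^{k-1}$. With probability at least $1-p$, for all $t\ge T_\varepsilon$,

$$\sum_{i=1}^P\frac{a_i^2}2|W(e^{j\omega_i})|^2\le\mu\varepsilon,\qquad\big||w|^2-\beta^2\big|\le\sqrt\varepsilon.$$

This follows from (4.1), since $\lambda_{\min}=\sigma^2$. It requires no separation between the frequencies, and it includes the case $N>2P+1$, in which the minimizers form a continuum.

*Corollary 3:* Suppose also that $\lambda_{\min}>0$ and that $R$ has a next distinct eigenvalue $\lambda'$. Put

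$$\gamma=\min\Big\{\beta^2,\ 1-\beta^2,\ \frac{\lambda'-\lambda_{\min}}{2\mu}\Big\},\qquad T_*=T_{\gamma^2/16}.$$

With probability at least $1-p$, for all $t\ge T_*$,

$$J(w(t))-J_{\min}\le\mu\,e^{-\gamma^2(t-T_*)/4}.$$

*Proof:* Let $\mathcal E=(J-J_{\min})/\mu$ and $x=|w|^2-\beta^2$. On the event of Corollary 1, $\mathcal E\le\gamma^2/16$ for $t\ge T_*$. By (4.1), $|x|\le\gamma/4$, and the projection of $w$ on the minimum eigenspace has squared norm at least $\gamma/2$. Expanding $g=(\beta^2I-S)w+xw$ in eigenvectors gives

$$|g|^2\ge\tfrac\gamma2x^2+\tfrac{9\gamma}{16}w^T(\beta^2I-S)w\ge\tfrac\gamma4\mathcal E.$$

Since $E\le1-\gamma$ always, Lemma 1 gives $D\succeq(\gamma/4)I$ for $t\ge T_*$, for the initial states retained in Corollary 1. Hence $\dot{\mathcal E}=-4|g|_D^2\le-\gamma^2\mathcal E/4$. ∎

*Discussion:* A random start is needed, since a trajectory that begins at a saddle never leaves it.

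The particular design of [1] enters through Lemmas 1–3. They use the quartic penalty, the gain law $d_k=1-w_k^2$ and the inequality $R\succeq0$. Theorem 3 uses none of these. For gradient descent on any polynomial objective, the update is a polynomial map with symmetric derivative, so (H2) and (H3) hold as soon as $L$ exceeds the degree. For bounded descending orbits of such a method, Theorem 3 reduces a polynomial time bound to a deterministic estimate like Theorem 2. This offers one route to the question raised in [6].

## V. CONCLUSIONS

From a random start, the continuous-time sigmoidal network of Mathew and Reddy reaches a near-minimal energy in polynomial time with high probability. This holds for every positive semidefinite matrix and every penalty weight $\mu>\lambda_{\min}/2$, without injected noise or an eigenvalue gap.

The degree of the polynomial is large, and we have not optimized it. We do not know whether the dependence on $N$ can be made logarithmic, as it is for identical linear neurons. Theorem 1 concerns a fixed matrix and the differential equation (2.1). It makes no claim about the time discretization used in the simulations of [1].
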